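\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\att}{\ensuremath{\mathrm{ATT}}}
\newcommand{\rd}{\mathrm{RD}}
\newcommand{\ind}{\mathrm{I}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\title{Correcting Difference-in-Discontinuities Designs\\ for Unobserved Composition Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference-in-discontinuities (diff-in-disc) design removes the effect of a confounding treatment at a cutoff by subtracting the discontinuity of a comparison period. If the running variable moves over time, different units are at the cutoff in different periods. Leventer and Nevo identify the treatment effect in this setting for two periods, under assumptions that set the composition effects to zero. We show that further periods can replace those assumptions. Units have unobserved types, the running variable is a Markov chain with type- and period-specific transitions, and the trend of the confounding discontinuity is restricted only within a type. With $K$ types and a polynomial trend with $d$ coefficients, $4(K-1)+d$ comparison periods are necessary and sufficient to guarantee point identification, and no rank condition is needed. With unrestricted types, a constant trend and overlap at the cutoff, the identification error falls geometrically in the number of periods. We compute its exact worst-case value when there is no state dependence or sorting. Finally, we give an estimator that, with $n$ units and order $\log n$ periods, comes arbitrarily close to the minimax exponent of an unconfounded regression discontinuity. This order of periods is necessary.
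\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design attributes a jump in outcomes at a cutoff to the treatment assigned there \citep{hahn}. When a second, confounding treatment starts at the same cutoff, the jump mixes two effects. The difference-in-discontinuities (diff-in-disc) design of \citet{grembi} separates them with a comparison period, in which only the confounding treatment switches at the cutoff. \citet{ln}, henceforth LN, extend the design in two directions. Their Theorem~1 covers many periods when the running variable is fixed over time. Their Theorem~2 lets the running variable move, but covers two periods and assumes that changes in the mix of units at the cutoff have no effect on the diff-in-disc.

Consider the example of \citet{grembi}. From 2001, fiscal rules applied only to Italian municipalities with at least 5,000 residents, and mayors' salaries rise at the same threshold. Populations change, so the municipalities at the threshold before the reform are not those at the threshold after it. Suppose that the salary effect never changes within a municipality, but differs between growing and shrinking ones. The comparison period then measures the salary effect for the wrong municipalities. In these data LN reject stability of the composition over time, and also find evidence against its continuity at the cutoff.

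This paper identifies the treatment effect while leaving such composition effects in place. Each unit has an unobserved type. Given the type, the running variable is a Markov chain whose transitions are unknown, may change every period, and may respond to past treatment. The confounding discontinuity is constant, or has a polynomial trend, for each type separately. We ask how many comparison periods are needed to recover the local effect on the treated (ATT) in the RD period.

Our first result answers this question exactly for finitely many types. Suppose there are at most $K$ types, the trend has $d$ coefficients, transition densities are positive, and units do not sort around the cutoff in the RD period. Then $4(K-1)+d$ comparison periods identify the ATT, and fewer do not in general (Theorem~\ref{thm:finite}). Feedback from treatment to the running variable is unrestricted, and so is sorting in the comparison periods. No rank or completeness condition is imposed, and the types themselves need not be identified. For $K=1$ the count is one period for a constant trend and two for a linear trend, which are the counts that LN obtain for a fixed running variable.

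Next, we allow arbitrary types under a constant trend. No finite number $T$ of comparison periods then guarantees point identification, but the error is geometrically small in $T$. Without state dependence or sorting, the smallest achievable worst-case error is exactly
\[
M\,\min\{\Delta,\rho\}\,\rho^{\,T-1}
\]
(Theorem~\ref{thm:exact}). Here $M$ bounds the heterogeneity of the confounding discontinuity, $\Delta$ bounds the change in composition, and $\rho<1$ measures how unequally the types reach the cutoff. The cases $M=0$ and $\Delta=0$ are the counterparts of the two routes to identification in LN's Theorem~2. Geometric decay continues to hold with state dependence, feedback, and type-specific sorting that is stable over time (Theorem~\ref{thm:markov}).

We then turn to estimation. Our estimands involve units that are at the cutoff in many periods at once, which suggests a curse of dimensionality. This can be avoided. Under smoothness of order $s$, every rate $n^{-\beta}$ with $\beta<s/(2s+1)$ is attainable once $T$ is a large enough multiple of $\log n$, and no polynomial rate is attainable if $T=o(\log n)$ (Theorem~\ref{thm:est}). The exponent $s/(2s+1)$ is the best possible even with no confounding treatment.

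The paper adds to the literature on RD designs with a confounding treatment. \citet{grembi}, \citet{butts} and \citet{pps} hold the running variable fixed, and the last of these also bound the effect when the confounding discontinuity changes by at most a specified amount. LN are closest to us. We trade their composition assumptions for a model of unit-level dynamics and a longer panel, so the two sets of hypotheses are not nested. \citet{hsu}, \citet{ruggieri} and \citet{ghosh} study repeated RD assignments of a single treatment and target its dynamic effects. The description of an RD by latent types is due to \citet{lee}. \citet{eckles} balance such types when the noise in the running variable has a known distribution, which we do not assume.

We also draw on work on mixtures. \citet{ks} and \citet{hushum} identify mixtures of Markov processes under rank or injectivity conditions, and \citet{ahn} take this approach to event studies. Proxy methods rely on similar conditions \citep{miao}. When they hold, fewer periods may suffice. Without state dependence and with a constant trend our threshold is $2K-1$, a number familiar from binomial mixtures \citep{teicher}, grouped samples \citep{vs} and products of separated variables \citep{tahmasebi}. Our counterexample uses the classical moment-matching argument behind it. Our positive result counts dimensions of spans of entrywise products, an idea used for product distributions by \citet{gs}. What we add is that, for Markov paths, fixing one coordinate leaves the span unchanged in all but a few periods.

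The paper is also related to work on average effects in nonlinear panels. \citet{cfhn} obtain bounds that shrink exponentially with the number of periods. Approximating a target by identified moments is the approach of \citet{ddl} and \citet{beyhum} under a parametric likelihood, and of \citet{leeweidner} for an unknown propensity score. Our estimator adapts the sparse-grid truncation of \citet{smolyak}.

Section~\ref{sec:setup} gives the setup and reviews the two-period case. Sections~\ref{sec:finite} and~\ref{sec:general} treat finitely many types and unrestricted types, Section~\ref{sec:est} treats estimation and inference, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} proves the results through Theorem~\ref{thm:exact}, and Appendix~\ref{app:est} proves the rest.

\section{Setup and two-period identification}\label{sec:setup}

\subsection{Setup}

We observe $n$ independent and identically distributed units in periods $t=1,\dots,T+1$, and drop the unit index. Periods $1,\dots,T$ are comparison periods. Period $T+1$ is the RD period, which we mark by the subscript RD. The running variable $R_t$ takes values in an open interval $\mathcal I\supseteq(-1,1)$, possibly the real line, and the cutoff is zero. The confounding treatment is $V_t=\ind\{R_t\ge0\}$, and the treatment of interest is $W_t=V_t\,\ind\{t=T+1\}$. Potential outcomes are $Y_t(w,v)$. We observe $\mathbf R=(R_t)_t$ and $Y_t=Y_t(W_t,V_t)$ for every $t$. Let $D_t$ be the jump of $\E[Y_t\mid R_t=r]$ at the cutoff. As in LN, the target is
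\[
\att=\lim_{r\downarrow0}\E\bigl[Y_\rd(1,1)-Y_\rd(0,1)\mid R_\rd=r\bigr].
\]
Let $\mathcal R$ be $\mathcal I$ with the cutoff split into two points, $0-$ and $0+$. A continuous function on $\mathcal R$ thus has one-sided limits at the cutoff, and may jump there.

\begin{assumption}[Unobserved types]\label{ass:types}
There is an unobserved variable $U$, with values in an arbitrary measurable space, such that:
\begin{enumerate}
\item[(a)] Given $U=u$, $\mathbf R$ is a Markov chain with transition densities $p_t(r\mid r',u)$, where $p_1$ does not depend on $r'$.
\item[(b)] $\E[Y_t(w,v)\mid U,\mathbf R]=\mu_{t,(w,v)}(U,R_t)$ for all $t,w,v$.
\item[(c)] Each $p_t$ is bounded, and each $\mu_{t,(w,v)}$ is bounded near the cutoff. For every $u$ they are continuous on $\mathcal R\times\mathcal R$ and $\mathcal R$, respectively. The one-sided densities $f_{t,\pm}$ of $R_t$ at the cutoff are positive.
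\end{enumerate}
\end{assumption}

\noindent
Part (a) imposes no stationarity. It covers, for example, Gaussian random walks whose drift and volatility depend on the type, the period and the previous treatment. Part (b) lets mean outcomes vary freely with the type and the period, but rules out anticipation and carry-over. Corollary~\ref{cor:lags} below relaxes the latter.

We say that there is \emph{state dependence} if some $p_t$ depends on $r'$, and \emph{feedback} if it jumps as $r'$ crosses the cutoff. There is \emph{sorting} in period $t$ if $p_t(0+\mid r',u)\ne p_t(0-\mid r',u)$ for some $(r',u)$. Write $m_t(U,R_t)=\E[Y_t\mid U,\mathbf R]$, and define the confounding discontinuity of type $u$ by
\[
\alpha_t(u)=\mu_{t,(0,1)}(u,0+)-\mu_{t,(0,0)}(u,0-).
\]

\begin{assumption}[Within-type trend]\label{ass:trend}
For a known $d\ge1$ and every $u$, $\alpha_t(u)$ is a polynomial in $t$ of degree at most $d-1$.
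\end{assumption}

\noindent
The coefficients may depend on the type in any way. When $d=1$ we write $\alpha(u)$. A \emph{model} is a joint distribution of the type, the running variables and the potential outcomes. The ATT is \emph{identified} in a class of models if any two of them that generate the same observed distribution have the same ATT.

\subsection{The problem: unobserved composition effects}

Let $\lambda_{t,\pm}(u)$ be the one-sided densities of $R_t$ at the cutoff given $U=u$. Then $\pi_{t,\pm}(u)=\lambda_{t,\pm}(u)/f_{t,\pm}$ is the weight of type $u$ at the cutoff, relative to its weight in the population. Without sorting we drop the sign from $\lambda$, $f$ and $\pi$.

\begin{lemma}\label{lem:decomp}
Under Assumption~\ref{ass:types},
\begin{align*}
\att&=\E\bigl[\pi_{\rd,+}(U)\{\mu_{\rd,(1,1)}(U,0+)-\mu_{\rd,(0,1)}(U,0+)\}\bigr],\\
D_t&=\ind\{t=T+1\}\,\att+\E[\pi_{t,+}(U)\alpha_t(U)]
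+\E\bigl[\{\pi_{t,+}(U)-\pi_{t,-}(U)\}\mu_{t,(0,0)}(U,0-)\bigr].
\end{align*}
\end{lemma}

\noindent
This is LN's Lemma~2 with the type in place of the unit's side in the other period. With $d=1$ and no sorting it gives
\begin{equation}\label{eq:bias}
D_\rd-D_T=\att+\mathrm{Cov}\bigl(\alpha(U),\omega(U)\bigr),\qquad \omega=\pi_\rd-\pi_T .
\end{equation}
The diff-in-disc is therefore biased whenever the change in composition is correlated with the confounding discontinuity.

\subsection{Identification}

Take two periods, $T$ and $T+1$, and in each of them group the units by their side $v$ of the cutoff in the other period. Given existence of the relevant limits, LN's Theorem~2 states that $\att=D_\rd-D_T$ under the following conditions. First, the confounding discontinuity of group $v$ is the same in both periods (their Assumption~7). Second, the group shares are continuous at the cutoff (Assumption~8). Third, either the shares just above the cutoff are the same in both periods (Assumption~9), or the two groups have the same confounding discontinuity in the comparison period (Assumption~10).

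Assumptions 8--10 are easy to remove. Let $D_t(v)$ be the observed discontinuity in group $v$. LN show that $D_T(v)$ is the group's confounding discontinuity, and that $D_\rd(v)$ is its confounding discontinuity plus its ATT. Their Assumption~7 alone therefore gives
\[
\att=\sum_{v\in\{0,1\}}\Pr(V_T=v\mid R_\rd=0+)\,\{D_\rd(v)-D_T(v)\}.
\]
We claim no novelty for this observation. The difficulty lies in Assumption~7. Group $v$ contains different units in the two periods, so that assumption is itself a restriction on unobserved composition.

For an example, let $Y_t(w,v)=\alpha(U)v$, so that $\att=0$. Three quarters of the units have $\alpha=1$ and the rest have $\alpha=-1$. Given the type, the running variables are independent, with continuous densities that are symmetric about the cutoff. The density at the cutoff is three times as high for the second type as for the first in each comparison period, and the same for both types in the RD period. Then $D_t=0$ for all $t\le T$ and $D_\rd=1/2$, so every weighting of the comparison periods reports an effect of $1/2$. The sides are independent fair coins, all group shares equal $1/2$, and $D_t(v)=0$ in every comparison period. Hence the null hypotheses of all four of LN's validation tests hold.

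\section{Identification with finitely many types}\label{sec:finite}

This section shows that composition effects can be removed exactly if there are finitely many types, and finds the number of periods required.

\begin{assumption}[Finitely many types]\label{ass:finite}
$U$ takes at most $K$ values, for a known $K$. The transition densities are positive on $\mathcal R\times\mathcal R$. There is no sorting in the RD period.
\end{assumption}

\noindent
Positivity need not be uniform, so the running variable may be highly persistent. Different types may have the same transitions in some or all periods.

\begin{theorem}\label{thm:finite}
The ATT is identified in the class of models satisfying Assumptions~\ref{ass:types}--\ref{ass:finite} if and only if
\[
T\ \ge\ 4(K-1)+d .
\]
It is identified in the subclass without state dependence if and only if $T\ge2(K-1)+d$. Below these thresholds, identification fails even among models without feedback or sorting.
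\end{theorem}

\noindent
The idea is as follows. Each path of the running variable implies a mix of types. Call a comparison period full if the mix along any path that ends at the cutoff is a linear combination of the mixes along such paths that also pass through the cutoff in that period, on either given side. In a full period, the units just above and just below the cutoff can each be reweighted to match the units at the cutoff in the RD period. A period can fail to be full only if it, or the next period, adds a dimension to the span of the mixes. Two competing models have at most $2K$ types between them, so this happens only a limited number of times. Once $d$ periods are full, the trend carries the reweighted discontinuities to the RD period.

Consequently, every $K$-type model in the class that fits the observed distribution returns the true ATT, even if its types are wrong. Under a constant trend and two types, as in the example above, five comparison periods suffice, or three if state dependence is ruled out. The argument extends to longer memory and to carry-over effects.

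\begin{corollary}\label{cor:lags}
Fix $j\ge1$, and modify Assumptions~\ref{ass:types}--\ref{ass:finite} as follows. The density $p_t$ may depend on $j$ lags of the running variable, and $\mu_{t,(w,v)}$ and $\alpha_t$ on $j-1$ lags. The polynomial trend holds over $t\ge j$ for each type and each value of these lags. Then the ATT is identified if $T\ge j\{4(K-1)+d\}$.
\end{corollary}

\noindent
With $j=2$, the confounding discontinuity may depend on the unit's previous side of the cutoff as well as on its type.

\section{Identification with unrestricted types}\label{sec:general}

We now drop Assumption~\ref{ass:finite} and set $d=1$. The type may be continuous or infinite-dimensional. It may, for instance, contain a whole latent path around which the running variable fluctuates.

\subsection{No state dependence or sorting}

For a non-empty set $S$ of periods, let $f_S$ be the joint density of $(R_t)_{t\in S}$ with all coordinates at the cutoff. If $S\ne\{T+1\}$, its first element $t$ is a comparison period. In that case let $D_S$ be the period-$t$ outcome discontinuity among units that are at the cutoff in the other periods of $S$, with $D_S=0$ if $f_S=0$. Both objects are observed. For a number $a$ and coefficients $q_S$ with $q_{\{T+1\}}=1/f_\rd$, define
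\[
q(u)=\sum_{S\ne\varnothing}q_S\prod_{t\in S}\lambda_t(u),\qquad
\Theta(q,a)=D_\rd-a+\sum_{S\ne\varnothing,\{T+1\}}q_Sf_S\,(D_S-a).
\]

\begin{lemma}\label{lem:poly}
Under Assumptions~\ref{ass:types} and~\ref{ass:trend} with $d=1$, and without state dependence or sorting,
$\Theta(q,a)=\att+\E[\{\alpha(U)-a\}\,q(U)]$.
\end{lemma}

\noindent
The choice $q=\omega$ gives the usual diff-in-disc and the bias in \eqref{eq:bias}. Each further period allows one more factor to be attached to that bias. For $\gamma>0$ we use
\begin{equation}\label{eq:q}
q^{A}=\omega\prod_{t=1}^{T-1}(1-\gamma\lambda_t),\qquad
q^{B}=\pi_\rd\prod_{t=1}^{T}(1-\gamma\lambda_t).
\end{equation}
The coefficients obtained by expanding these products depend only on $\gamma$, $f_T$ and $f_\rd$.

\begin{theorem}\label{thm:exact}
Fix $T\ge1$, $a\in\mathbb R$, $M,\Delta\ge0$ and $0<\ell\le L$, and let $\rho=(L-\ell)/(L+\ell)$. Let $\mathcal M$ be the class of models that satisfy the conditions of Lemma~\ref{lem:poly} and
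\[
|\alpha(U)-a|\le M,\qquad \E|\omega(U)|\le\Delta,\qquad \ell\le\lambda_t(U)\le L\quad(t\le T).
\]
Then, with the infimum taken over all functionals $\Theta$ of the observed distribution,
\[
\inf_\Theta\ \sup_{\mathcal M}\ |\Theta-\att|=M\,\min\{\Delta,\rho\}\,\rho^{\,T-1}.
\]
With $\gamma=2/(L+\ell)$, the infimum is attained by $\Theta(q^A,a)$ if $\Delta\le\rho$, and by $\Theta(q^B,a)$ otherwise.
\end{theorem}

\noindent
When $\ell<L$, the error is zero exactly under homogeneous confounding ($M=0$) or stable composition ($\Delta=0$). Otherwise each additional period multiplies it by $\rho$. If densities at the cutoff differ by at most a factor of three, each period halves the error. Knowledge of $a$ is not essential. Since $D_T$ is a weighted mean of $\alpha(U)$, using it in place of $a$ at most doubles the bound, and $\Theta(q^A,D_T)$ is exact when either $M=0$ or $\Delta=0$.

Lemma~\ref{lem:poly} is also informative without the lower bound $\ell$. For $\gamma=1/L$ we have $q^B\ge0$, so the error of $\Theta(q^B,a)$ is at most $M\sum_Sq^B_Sf_S$. This sum depends only on the distribution of the running variables.

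\subsection{State dependence, feedback and sorting}\label{sec:markov}

With state dependence, moments no longer factor over periods. With feedback, conditioning on a later running variable also selects on an effect of the confounding treatment. We handle both, together with sorting in every period, under two further assumptions.

\begin{assumption}[Smoothness and overlap]\label{ass:smooth}
$\mathcal I=(-1,1)$, and there are an integer $s\ge1$ and constants $0<\ell\le L$ such that the following hold for all $t,u,w,v$. Off the cutoff, $\partial_r^i\partial_{r'}^j p_t(r\mid r',u)$ and $\partial_r^i\mu_{t,(w,v)}(u,r)$ are continuous and at most $L$ in absolute value, for $0\le i,j\le s$. Moreover, $|Y_t(w,v)|\le L$, and $p_t(0\pm\mid r',u)\ge\ell$ for all $r'$.
\end{assumption}

\begin{assumption}[Stable sorting]\label{ass:sort}
There is a function $\varrho$ such that $p_t(0+\mid r',u)=\varrho(u)\,p_t(0-\mid r',u)$ for all $t,r',u$.
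\end{assumption}

\noindent
Assumption~\ref{ass:sort} gives each type its own unknown tendency to land just above the cutoff, and requires that it not change over time. The composition at the cutoff may then both jump within each period and change between periods. Let $\mathcal P_T$ be the class of models that satisfy Assumptions~\ref{ass:types}, \ref{ass:trend} (with $d=1$), \ref{ass:smooth} and~\ref{ass:sort} for given $(s,\ell,L)$.

Let $T\ge4$ and $B=\lfloor T/4\rfloor$. We use two separated blocks of comparison periods, $\mathcal B_1=\{1,\dots,B\}$ and $\mathcal B_2=\{2B+1,\dots,3B\}$. Given $\gamma>0$ and a pair of functions $\varphi=(\varphi_+,\varphi_-)$, define the unit-specific weights
\[
\kappa_t=\gamma\prod_{j=1}^{t-1}\{1-\gamma\varphi_-(R_j)\}\quad(t\in\mathcal B_1),\qquad
\kappa_t=\gamma\prod_{j=2B+1}^{t-1}\{1-\gamma\varphi_+(R_j)\}\quad(t\in\mathcal B_2),
\]
the block statistics
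\[
H=\sum_{t\in\mathcal B_1}\kappa_t\varphi_+(R_t),\qquad
G_\pm=\sum_{t\in\mathcal B_2}\kappa_t\varphi_\pm(R_t)Y_t,
\]
and
\begin{equation}\label{eq:Z}
Z(\varphi)=\varphi_+(R_\rd)\,(Y_\rd-G_++HG_-)-\varphi_-(R_\rd)\,HY_\rd .
\end{equation}
Let $k$ be zero outside $(0,1)$, and equal on $(0,1)$ to the polynomial of degree at most $s-1$ with $\int k=1$ and $\int x^jk(x)\,dx=0$ for $1\le j<s$. Put $k_{h,\pm}(r)=k(\pm r/h)/h$ and $k_h=(k_{h,+},k_{h,-})$.

For intuition, take $s=1$, $\varphi=k_h$ and $\gamma=h$. Then $\kappa_t\varphi_+(R_t)$ indicates the unit's first visit to $(0,h)$ in $\mathcal B_2$. Every unit that visits is counted once, however often its type is near the cutoff. We instead keep $\gamma$ fixed as $h\to0$. The weights can then be negative, but each unit is still counted almost exactly once in expectation. As a result, $H$ measures $\varrho(U)$ and $G_+-HG_-$ measures $\alpha(U)$, with a small bias.

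\begin{theorem}\label{thm:markov}
There are $\gamma,c,C>0$, depending only on $(s,\ell,L)$, such that for every $T\ge4$ and every model in $\mathcal P_T$ the limit $\Theta_T=\lim_{h\downarrow0}\E[Z(k_h)]/f_{\rd,+}$ exists, and
\[
|\Theta_T-\att|\le Ce^{-cT}.
\]
If $L$ is large enough given $(s,\ell)$, every functional of the observed distribution has worst-case error at least $2^{-T}$ over $\mathcal P_T$.
\end{theorem}

\section{Estimation and inference}\label{sec:est}

\subsection{Point estimation}

The statistic $Z(k_h)$ contains products of up to $2B+1$ kernels, so its variance can be of order $h^{-(2B+1)}$. To avoid this, we split each kernel into contributions at successively finer bandwidths, and discard the products in which the total refinement is too large.

Let $J=\lceil(\log_2n)/(2s+1)\rceil$ and $h_j=2^{-j}h_0$, for a fixed $h_0\in(0,1]$. For a complex number $z$, put
\begin{equation}\label{eq:phi}
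\varphi^z=k_{h_0}+\sum_{j=1}^Jz^j\,(k_{h_j}-k_{h_{j-1}}).
\end{equation}
Then $Z(\varphi^z)=\sum_{j\ge0}Z_jz^j$ is a polynomial in $z$. Its coefficients are real functions of one unit's data, and its value at $z=1$ is $Z(k_{h_J})$. Writing $\E_n$ for the average over units, the estimator is
\begin{equation}\label{eq:est}
\widehat\att=\frac{\E_n[Z_0+\dots+Z_J]}{\widehat f_+},\qquad
\widehat f_\pm=\max\bigl\{\ell,\ \E_n[k_{h_J,\pm}(R_\rd)]\bigr\}.
\end{equation}
Multiplying polynomials modulo $z^{J+1}$ computes it in $O(nTJ^2)$ operations. No type or transition density is estimated.

\begin{theorem}\label{thm:est}
Let $0<\beta<s/(2s+1)$. There are $h_0,\gamma,c,C>0$, depending only on $(s,\ell,L,\beta)$, such that for all $n\ge2$ and $T\ge4$,
\[
\sup_{\mathcal P_T}\ \bigl\{\E(\widehat\att-\att)^2\bigr\}^{1/2}\le C\,\bigl(n^{-\beta}+e^{-cT}\bigr).
\]
If $L$ is large enough given $(s,\ell)$, there is $c'>0$, not depending on $n$ or $T$, such that every estimator $\widehat\theta$ satisfies
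\[
\sup_{\mathcal P_T}\ \bigl\{\E(\widehat\theta-\att)^2\bigr\}^{1/2}\ge c'\,\bigl(n^{-s/(2s+1)}+2^{-T}\bigr).
\]
\end{theorem}

\noindent
The rate $n^{-\beta}$ is thus attained when $T\ge(\beta/c)\log n$, and it requires $T\ge\beta\log_2n-O(1)$.

\subsection{Inference}

The estimator can also serve as a correction to a conventional RD analysis of the RD period. Let
\[
\widetilde D=\frac{\E_n[k_{h_J,+}(R_\rd)Y_\rd]}{\widehat f_+}-\frac{\E_n[k_{h_J,-}(R_\rd)Y_\rd]}{\widehat f_-},
\qquad \widehat\alpha=\widetilde D-\widehat\att .
\]

\begin{corollary}\label{cor:inf}
With the constants of Theorem~\ref{thm:est}, consider a sequence of models in $\mathcal P_T$ with $T\ge(\beta/c)\log n$. Suppose that an estimator $\widehat D$ and a standard error $\widehat\sigma$ satisfy $(\widehat D-D_\rd)/\widehat\sigma\to_dN(0,1)$ and $n^\beta\widehat\sigma\to_p\infty$. Then $(\widehat D-\widehat\alpha-\att)/\widehat\sigma\to_dN(0,1)$.
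\end{corollary}

\noindent
If $s\ge3$ we may take $\beta>2/5$. The rate condition then holds for standard errors of order $n^{-2/5}$, as with the robust bias-corrected local linear estimator of \citet{cct}. A valid single-period interval for $D_\rd$ of this kind, shifted by $-\widehat\alpha$, is a valid interval for the ATT.

\section{Conclusion}\label{sec:concl}

In a long enough panel, composition effects in a diff-in-disc design can be corrected even when they operate through unobserved types. Each additional type costs exactly four comparison periods in the worst case. With unrestricted types and overlap the error decays geometrically, and logarithmically many periods give nearly the usual RD rate.

Several questions remain open. Theorem~\ref{thm:finite} concerns identification only, and we give no rate of estimation for that model. Theorems~\ref{thm:markov} and~\ref{thm:est} need uniform overlap, which is demanding for a persistent running variable. They do not determine the best constant $c$, their tuning parameters are conservative, and the upper bound loses an arbitrarily small amount in the exponent of $n$. Finally, the methods need a running variable that is measured repeatedly, such as annual employment. They do not apply to the two censuses in the data of \citet{grembi}.

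\appendix
\counterwithin*{lemma}{section}
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Given $U=u$, the density of $R_t$ at $r$ is $\E[p_t(r\mid R_{t-1},u)\mid U=u]$. It is bounded, and it is continuous on $\mathcal R$ by dominated convergence. Bayes' rule and dominated convergence give
\[
\lim_{r\to0\pm}\E[Y_t(w,v)\mid R_t=r]=\E[\pi_{t,\pm}(U)\,\mu_{t,(w,v)}(U,0\pm)].
\]
This yields the formula for the ATT. It also shows that $D_t-\ind\{t=T+1\}\att$ equals
\[
\E[\pi_{t,+}(U)\mu_{t,(0,1)}(U,0+)]-\E[\pi_{t,-}(U)\mu_{t,(0,0)}(U,0-)].
\]
Substituting $\mu_{t,(0,1)}(U,0+)=\alpha_t(U)+\mu_{t,(0,0)}(U,0-)$ completes the proof.
\end{proof}

The next lemma is the main step in the proof of Theorem~\ref{thm:finite}.

\begin{lemma}\label{lem:span}
Let $\nu\in\{0,1\}$, and let $\mathcal X_1,\dots,\mathcal X_T$ be non-empty sets. Let $g:\prod_t\mathcal X_t\to\mathbb R^N$ be an entrywise product of finitely many vector-valued factors. Suppose each factor has positive entries and depends on at most $\nu+1$ consecutive coordinates. Let $\mathcal S$ be the span of all values of $g$. Call $t$ \emph{full} if, for every $x\in\mathcal X_t$, the vectors $g(\mathbf r)$ with $r_t=x$ span $\mathcal S$. Then at most $(\nu+1)(\dim\mathcal S-1)$ indices are not full.
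\end{lemma}

\begin{proof}
For each $t$ that is not full, choose $\sigma_t\in\mathcal X_t$ such that the vectors $g(\mathbf r)$ with $r_t=\sigma_t$ do not span $\mathcal S$. Choose $\sigma_t$ arbitrarily for the other $t$. For $j\ge0$, let $\mathcal S_j$ be the span of the vectors $g(\mathbf r)$ with $r_i=\sigma_i$ for all $i>j$. These spaces are nested, $\dim\mathcal S_0=1$, and $\mathcal S_j=\mathcal S$ for $j\ge T$. Telescoping gives
\[
\sum_{t=1}^T(\dim\mathcal S_{t+\nu}-\dim\mathcal S_{t-1})\le(\nu+1)(\dim\mathcal S-1).
\]
It is therefore enough to show that, if $\mathcal S_{t-1}=\mathcal S_{t+\nu}$, the vectors $g(\mathbf r)$ with $r_t=\sigma_t$ span $\mathcal S$.

Fix any path and write it as $(x,y,z,w)$. Here $x$ holds the coordinates before $t$, $y$ is coordinate $t$, $z$ holds the next $\nu$ coordinates, and $w$ holds the rest. Some pieces may be empty. We write $\sigma$ for the matching piece of $(\sigma_1,\dots,\sigma_T)$.

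No factor depends on both the first and the third piece. Hence $g(x',\sigma,z,\sigma)$ is the image of $g(x',\sigma,\sigma,\sigma)$ under an invertible diagonal matrix that does not depend on $x'$. As $x'$ varies, the vectors $g(x',\sigma,z,\sigma)$ therefore span a space of dimension $\dim\mathcal S_{t-1}$. This space lies in $\mathcal S_{t+\nu}$, so it equals $\mathcal S_{t+\nu}$. In particular, for finitely many scalars $c_i$ and pieces $x_i$,
\[
g(x,y,z,\sigma)=\sum_ic_i\,g(x_i,\sigma,z,\sigma).
\]
No factor that depends on the fourth piece depends on either of the first two. Replacing the last $\sigma$ by $w$ thus multiplies every vector in this identity by the same diagonal matrix. We obtain $g(x,y,z,w)=\sum_ic_i\,g(x_i,\sigma,z,w)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}, sufficiency]
Set $\nu=1$ for the whole class and $\nu=0$ for the subclass, and let $T\ge(\nu+1)(2K-2)+d$. Take two models with the same observed distribution. List the types of the first and then those of the second as $u=1,\dots,N$, where $N\le2K$. Let $e_u$ be the probability of type $u$, with a minus sign for the second model.

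For $\mathbf r\in\mathcal R^T$, let $g_u(\mathbf r)$ be the density of $\mathbf R$ at $(\mathbf r,0+)$ given type $u$. By the Markov property and positivity, $g=(g_u)_u$ satisfies the conditions of Lemma~\ref{lem:span}. The two models have the same density of $\mathbf R$ and the same $\E[Y_t\mid\mathbf R]$ almost everywhere. By continuity, for all $\mathbf r\in\mathcal R^T$ and $t\le T$,
\begin{equation}\label{eq:equal}
\sum_ue_u\,g_u(\mathbf r)=0,\qquad \sum_ue_u\,m_t(u,r_t)\,g_u(\mathbf r)=0 .
\end{equation}
The first equation gives $\dim\mathcal S\le2K-1$. By Lemma~\ref{lem:span}, at least $d$ periods are full.

Let $t$ be full. Taking $r_t=0+$ and then $r_t=0-$ in the second equation shows that both $(e_um_t(u,0+))_u$ and $(e_um_t(u,0-))_u$ are orthogonal to $\mathcal S$. So is their difference $(e_u\alpha_t(u))_u$. By Assumption~\ref{ass:trend} and Lagrange interpolation, $\alpha_\rd(u)$ is a linear combination of the values $\alpha_t(u)$ in $d$ full periods, with coefficients that do not depend on $u$. Hence
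\begin{equation}\label{eq:orth}
\sum_ue_u\,\alpha_\rd(u)\,g_u(\mathbf r)=0\quad\text{for all }\mathbf r.
\end{equation}
Integrating over $\mathbf r$ shows that $\E[\lambda_\rd(U)\alpha_\rd(U)]$ is the same in the two models. There is no sorting in the RD period, so Lemma~\ref{lem:decomp} gives $\att=D_\rd-\E[\lambda_\rd(U)\alpha_\rd(U)]/f_\rd$. As $D_\rd$ and $f_\rd$ are observed, the two ATTs are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lags}]
Cut the comparison periods into $4(K-1)+d$ consecutive groups of at least $j$ periods, and treat each group as one coordinate. Each transition density involves at most two adjacent groups, so Lemma~\ref{lem:span} applies with $\nu=1$. As above, at least $d$ groups are full. If $t$ is the last period of a full group, then $m_t$ depends only on the type and on that group. So \eqref{eq:equal} shows that $(e_u\alpha_t(u,x))_u$ is orthogonal to $\mathcal S$ for every value $x$ of the $j-1$ lags. By interpolation, the same holds for $(e_u\alpha_\rd(u,x))_u$. Thus \eqref{eq:orth} holds with $\alpha_\rd(u,x)$ in place of $\alpha_\rd(u)$, where $x$ is the vector of the last $j-1$ coordinates of $\mathbf r$. Integrating shows that the mean of $\alpha_\rd$ given $R_\rd=0+$ is the same in the two models. Without sorting in the RD period, the type and the lags have the same distribution on both sides of the cutoff, so this mean equals $D_\rd-\att$.
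\end{proof}

\paragraph{A construction for the lower bounds.}
Let $b$ be a bounded, continuous and positive density on $\mathcal I$, and let $b_0$ be a smooth density with compact support in $(1/2,1)$. Let $\chi$ be a smooth function with values in $[0,1]$, with $\chi(0)=1$ and support in $(-1/2,1/2)$. Suppose we are given a distribution of $(U,\mathbf R)$ in which $R_\rd$ has density $b$ and is independent of the other variables. Suppose we are also given numbers $\theta_t$, and a function $A$ with $|A|\le M$, where $M>0$. Draw $\xi\in\{-M,M\}$ with $\E[\xi\mid U,\mathbf R]=A(U)$, and set
\begin{equation}\label{eq:constr}
Y_t(w,v)=\theta_t\,\xi\,\chi(R_t)\,(v-w).
\end{equation}
Then Assumption~\ref{ass:types}(b) holds, $\alpha_t(u)=\theta_tA(u)$, and $\att=-\theta_{T+1}\E[A(U)]$. The observed outcomes are functions of $(\mathbf R,\xi)$, and all of them vanish outside the event
\[
\mathcal E=\{|R_t|<1/2\text{ for some }t\le T\text{ with }\theta_t\ne0\}.
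\]
As $\xi$ takes two values, the observed distribution is determined by the distribution of $\mathbf R$ and by the values of $\E[A(U)\mid\mathbf R]$ on $\mathcal E$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}, necessity]
It suffices to take $T=(\nu+1)(2K-2)+d-1$, because deleting initial periods gives counterexamples for smaller $T$. Let $U$ take values in $(0,1)$. In the first $d-1$ periods and in the RD period, the running variable has density $b$, independently of everything else. Split the remaining periods into $2K-2$ blocks of $\nu+1$ consecutive periods. Given $U=u$, the blocks are independent, and each has density
\[
u\prod_{t\in\text{block}}b(r_t)+(1-u)\prod_{t\in\text{block}}b_0(r_t).
\]
This is a Markov chain, with no state dependence if $\nu=0$. Its transition densities are mixtures of $b$ and $b_0$ with a positive weight on $b$ that is continuous in $r'$. They are therefore bounded, positive and continuous across the cutoff.

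Choose $0<x_1<\dots<x_{2K}<1$, and let $e_j=1/\prod_{i\ne j}(x_j-x_i)$ be the divided-difference weights. They alternate in sign, and
\[
\sum_je_jx_j^i=0\quad(0\le i\le2K-2),\qquad \sum_je_j/x_j=-1\Big/\prod_jx_j\ne0 .
\]
Normalizing the positive and the negative weights gives two distributions for $U$, each with $K$ support points. They have the same moments up to order $2K-2$, and different values of $\E[1/U]$.

Use \eqref{eq:constr} with $A(u)=1/u$, $M=1/x_1$ and $\theta_t=\prod_{j=1}^{d-1}(t-j)$. Assumption~\ref{ass:trend} holds, and the two ATTs differ because $\theta_{T+1}\ne0$. The density $p(\mathbf r\mid u)$ of $\mathbf R$ is a polynomial in $u$ of degree at most $2K-2$, so $\mathbf R$ has the same distribution in both models. On $\mathcal E$, the $b_0$ term of some block vanishes. There $A(u)p(\mathbf r\mid u)$ is also a polynomial in $u$ of degree at most $2K-2$, so $\E[A(U)\mid\mathbf R]$ agrees as well. The two observed distributions are therefore equal.
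\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The running variables are independent given $U$, and their conditional densities are continuous at the cutoff. Hence
\[
f_S=\E\prod_{t\in S}\lambda_t(U),\qquad
f_SD_S=\E\Bigl[\alpha(U)\prod_{t\in S}\lambda_t(U)\Bigr]\quad(S\ne\{T+1\}).
\]
Expand $\E[\{\alpha(U)-a\}q(U)]$ over $S$. By Lemma~\ref{lem:decomp}, the term $S=\{T+1\}$ equals $D_\rd-\att-a$. Every other term equals $q_Sf_S(D_S-a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $\gamma=2/(L+\ell)$ we have $|1-\gamma\lambda_t|\le\rho$ for $t\le T$. By \eqref{eq:q}, $\E|q^A(U)|\le\Delta\rho^{T-1}$ and $\E|q^B(U)|\le\rho^T$. Lemma~\ref{lem:poly} gives the upper bound.

For the lower bound, we may assume $M>0$. We may also assume $a=0$, since adding $av$ to all potential outcomes shifts $\alpha$ by $a$ and leaves the ATT unchanged. Let $\rho_t=\rho$ for $t<T$ and $\rho_T=\min\{\Delta,\rho\}$. Let $U=(U_1,\dots,U_T)$ have independent coordinates in $\{-1,1\}$ with $\E[U_t]=\rho_t$. Choose $b$ with $b(0)=L$. Given $U$, let the running variables be independent, and for $t\le T$ let $R_t$ have density $x_tb+(1-x_t)b_0$, where
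\[
x_t=\frac{1-\rho_t}{1+\rho_t}\ \text{ if }U_t=1,\qquad x_t=1\ \text{ if }U_t=-1 .
\]
Then $\lambda_t=x_tL\in[\ell,L]$. By Bayes' rule, $U_t$ is uniform on $\{-1,1\}$ given $R_t=r$ whenever $|r|<1/2$. As $\pi_\rd=1$, it follows that $\E|\omega(U)|=\rho_T\le\Delta$.

Use \eqref{eq:constr} with $\theta_t=1$, and with $A(u)=M\prod_tu_t$ in one model and $A(u)=-M\prod_tu_t$ in the other. Both models lie in $\mathcal M$. Given $\mathbf R$ the $U_t$ are independent, and on $\mathcal E$ at least one of them has mean zero. So $\E[A(U)\mid\mathbf R]=0$ on $\mathcal E$ in both models, and the observed distributions coincide. The ATTs are $\mp M\prod_t\rho_t$, so any functional misses one of them by at least $M\min\{\Delta,\rho\}\rho^{T-1}$.
\end{proof}

\section{Estimation and inference}\label{app:est}

This appendix bounds the mean and the second moment of \eqref{eq:Z}, and deduces Theorems~\ref{thm:markov} and~\ref{thm:est}. Fix a model in $\mathcal P_T$ and $\varepsilon\in(0,1)$. In the first two subsections we condition on $U=u$ and suppress $u$. Constants $c,C>0$ may change from line to line. They depend only on $(s,\ell,L,\varepsilon)$, and not on $u$, $T$, $J$ or $n$. We let $R_0$ be an arbitrary non-zero constant.

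\subsection{Transition operators}

Let $\mathcal G$ be the space of complex functions on $(-1,0)\cup(0,1)$ that are bounded and have $s$ bounded continuous derivatives. Put $\eta=\ell^2/(8L)$, $\osc g=\sup_{r,r'}|g(r)-g(r')|$, and
\[
[g]=\osc g+\frac{\eta}{2L}\max_{1\le j\le s}|g^{(j)}|_\infty,\qquad \|g\|=|g|_\infty+[g].
\]
By Leibniz's rule, $\|g\tilde g\|\le C\|g\|\|\tilde g\|$, and by Assumption~\ref{ass:smooth}, $\|m_t\|\le C$. Let $P_tg(r')=\int p_t(r\mid r')g(r)\,dr$. We use three facts, the first for integrable $g$ and the others for $g\in\mathcal G$:
\begin{gather}
\|P_tg\|\le C\textstyle\int|g|,\label{eq:P1}\\
|P_tg|_\infty\le|g|_\infty,\qquad [P_tg]\le(1-\eta)[g],\label{eq:P2}\\
\bigl\|P_t(k_{h,\pm}\,g)-g(0\pm)\,p_t(0\pm\mid\cdot)\bigr\|\le Ch^s\|g\|\qquad(0<h\le1).\label{eq:P3}
\end{gather}
Differentiation under the integral gives \eqref{eq:P1}. For \eqref{eq:P2}, note that $p_t(r\mid r')\ge\ell/2$ when $0<r<\ell/(2L)$. The distributions $p_t(\cdot\mid r')$ thus share a component of mass $2\eta$, so $\osc P_tg\le(1-2\eta)\osc g$. Also, $\partial_{r'}^jp_t(\cdot\mid r')$ integrates to zero for $j\ge1$, so $|(P_tg)^{(j)}|_\infty\le2L\osc g$. For \eqref{eq:P3}, expand $g(r)\,\partial_{r'}^jp_t(r\mid r')$ in $r$ at $0\pm$, for each $j\le s$, and use the vanishing moments of $k$. The one-sided limit in $r$ commutes with $\partial_{r'}^j$, because the convergence is uniform in $r'$.

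The next lemma is a perturbation bound for uniformly mixing operators, in the spirit of the spectral method for Markov chains \citep{hh}. We prove it directly, since the chain is not time-homogeneous.

\begin{lemma}\label{lem:contract}
Let $Q_t$ be linear operators on $\mathcal G$ with $\|Q_tg\|\le C_0\|g\|$ and $\re Q_t1\ge\ell/2$ everywhere. There are $\gamma_0,C_1>0$, depending only on $(C_0,\ell,\eta)$, such that for $0<\gamma\le\gamma_0$ every product of $j$ operators of the form $P_t-\gamma Q_t$ has norm at most $C_1(1-\gamma\ell/8)^j$.
\end{lemma}

\begin{proof}
Let $\tilde g=(P_t-\gamma Q_t)g$. Fix $r'$ and put $\bar g=P_tg(r')$. This number is an average of $g$, so $\|g-\bar g\|\le2[g]$. Moreover,
\[
\tilde g(r')=\bar g\,\{1-\gamma Q_t1(r')\}-\gamma Q_t(g-\bar g)(r').
\]
We have $|1-\gamma Q_t1|^2\le1-\gamma\ell+\gamma^2C_0^2$, so $|1-\gamma Q_t1|\le1-\gamma\ell/4$ for small $\gamma$. Together with \eqref{eq:P2}, this gives
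\[
|\tilde g|_\infty\le(1-\gamma\ell/4)|g|_\infty+2\gamma C_0[g],\qquad
[\tilde g]\le\gamma C_0|g|_\infty+(1-\eta+\gamma C_0)[g].
\]
With $\Lambda=\ell/(8C_0)$, it follows that
\[
|\tilde g|_\infty+\Lambda[\tilde g]\le(1-\gamma\ell/8)|g|_\infty+\bigl(1-\eta+\gamma C_0+2\gamma C_0/\Lambda\bigr)\Lambda[g].
\]
For small $\gamma$ the last parenthesis is at most $1-\gamma\ell/8$. Each operator then contracts the norm $|g|_\infty+\Lambda[g]$ by this factor, and that norm is equivalent to $\|g\|$.
\end{proof}

\subsection{Bias and variance}

Put $x=2^{s-\varepsilon}>1$ and $y=2^{-1/2-\varepsilon}<1$.

\begin{lemma}\label{lem:moments}
There are $h_0,\gamma>0$, depending only on $(s,\ell,L,\varepsilon)$, such that conditionally on $U=u$:
\begin{enumerate}
\item[(a)] $|\E Z(\varphi^z)|\le C$ for $|z|\le x$;
\item[(b)] $\bigl|\E Z(\varphi^1)-\lambda_{\rd,+}\{\mu_{\rd,(1,1)}(0+)-\mu_{\rd,(0,1)}(0+)\}\bigr|\le C(h_J^s+e^{-cT})$;
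\item[(c)] $\E|Z(\varphi^z)|^2\le C$ for $|z|=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of $h_0$ and $\gamma$.} Write $\varphi=\varphi^z$. For $|z|\le x$, \eqref{eq:phi} and \eqref{eq:P3} give
\[
\bigl\|P_t(\varphi_\pm g)-g(0\pm)p_t(0\pm\mid\cdot)\bigr\|\le Ch_0^s\sum_{j\ge0}2^{-j\varepsilon}\,\|g\|,
\]
where $C$ does not depend on $h_0$. Fix $h_0$ so that the right side is at most $(\ell/4)\|g\|$. Then the operators $Q_tg=P_t(\varphi_\pm g)$ have norm at most $C$, and $\re Q_t1\ge3\ell/4$.

For $|z|=y$, the $L^2(dr)$ norm of $\varphi_\pm$ is at most $C\sum_jy^jh_j^{-1/2}\le C$. Consider
\[
\widetilde Q_tg=P_t\bigl((2\re\varphi_\pm-\gamma|\varphi_\pm|^2)g\bigr),
\quad\text{so that}\quad
(P_t-\gamma\widetilde Q_t)g=P_t\bigl(|1-\gamma\varphi_\pm|^2g\bigr).
\]
By \eqref{eq:P1}, $\widetilde Q_t$ has norm at most $C$, uniformly over $\gamma\le1$. Also $\widetilde Q_t1\ge3\ell/2-C\gamma\ge\ell/2$ for small $\gamma$. Fix $\gamma$ so small that Lemma~\ref{lem:contract} applies to both $Q_t$ and $\widetilde Q_t$, for both signs.

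\emph{Part (a).} The statistic $Z$ is linear in the outcomes, with coefficients that depend only on $\mathbf R$. In (a) and (b) we may therefore replace each $Y_t$ by $m_t(R_t)$. Each of $H$, $G_+$ and $G_-$ then has the form $X=\sum_t\kappa_t\psi_t(R_t)$, with the sum over a block $\{i+1,\dots,i+B\}$. By the Markov property, for $g\in\mathcal G$,
\begin{equation}\label{eq:block}
\E[X\,g(R_{i+B})\mid R_i=\cdot\,]
=\gamma\sum_{t=i+1}^{i+B}(P_{i+1}-\gamma Q_{i+1})\cdots(P_{t-1}-\gamma Q_{t-1})\,P_t\bigl(\psi_t\,P_{t+1}\cdots P_{i+B}\,g\bigr).
\end{equation}
Here $Q$ uses the sign that defines the weights of the block, and empty products are the identity. For $\psi_t=\varphi_+$ or $\psi_t=\varphi_\pm m_t$, the operator $g\mapsto P_t(\psi_tg)$ has norm at most $C$. Each $P_t$ has norm at most one. By Lemma~\ref{lem:contract} and a geometric sum, \eqref{eq:block} defines an operator on $\mathcal G$ of norm at most $C$.

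Now $Z$ is a signed sum of four terms. Each is a product of at most one statistic from each block and one RD-period factor, which is $\varphi_+(R_\rd)$ or $(\varphi_\pm m_\rd)(R_\rd)$. Its mean is obtained by composing at most three operators of norm at most $C$ with operators $P_t$, and applying the result to the function $1$. This proves (a).

\emph{Part (b).} Here $\varphi=k_{h_J}$. Put $\delta=h_J^s+e^{-cT}$, and note that $B\ge T/8$, $\varrho\le L/\ell$ and $|\alpha|\le2L$. The weights telescope:
\[
\sum_{t\in\mathcal B_1}\kappa_t\varphi_-(R_t)=1-\prod_{t\in\mathcal B_1}\{1-\gamma\varphi_-(R_t)\},\qquad
\sum_{t\in\mathcal B_2}\kappa_t\varphi_+(R_t)=1-\prod_{t\in\mathcal B_2}\{1-\gamma\varphi_+(R_t)\}.
\]
By Lemma~\ref{lem:contract}, both sums have mean $1+O(e^{-cT})$. In comparison periods $m_t(0+)-m_t(0-)=\alpha$. So \eqref{eq:P3} and Assumption~\ref{ass:sort} give
\[
\|P_t(\varphi_+-\varrho\varphi_-)\|\le Ch_J^s,\qquad
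\bigl\|P_t\bigl((\varphi_+-\varrho\varphi_-)m_t-\alpha\varphi_+\bigr)\bigr\|\le Ch_J^s .
\]
Use \eqref{eq:block} with $g=1$, taking as $\psi_t$ the first of these two functions on $\mathcal B_1$ and the second on $\mathcal B_2$. The resulting means are $O(h_J^s)$. Combined with the telescoping identities, this yields
\begin{equation}\label{eq:means}
\E H=\varrho+O(\delta),\qquad \E G_+-\varrho\,\E G_-=\alpha+O(\delta).
\end{equation}
By \eqref{eq:P3}, we also have $\E[(\varphi_\pm g)(R_\rd)]=\lambda_{\rd,\pm}\,g(0\pm)+O(h_J^s)$ for $g\in\{1,m_\rd\}$.

It remains to separate the factors in each term of $Z$. Let $X$ be a block statistic whose block ends in period $i'$, and let $X'$ be the product of the later factors in the term. Then $X'$ involves only periods after $i'+B$. As in (a), the function $g=\E[X'\mid R_{i'+B}=\cdot\,]$ has $\|g\|\le C$. By \eqref{eq:P2}, $\tilde g=P_{i'+1}\cdots P_{i'+B}\,g$ has $[\tilde g]\le C(1-\eta)^B$. Since $\E X'$ is an average of $\tilde g$, we have $\|\tilde g-\E X'\|\le2[\tilde g]$. The bound on \eqref{eq:block} then gives
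\[
\E[XX']-\E X\,\E X'=\E\bigl[X\{\tilde g(R_{i'})-\E X'\}\bigr]=O(e^{-cT}).
\]
All factors have bounded means. We may thus replace each factor in \eqref{eq:Z} by its mean, at a cost of $O(e^{-cT})$. By \eqref{eq:means},
\[
\E Z(\varphi^1)=\lambda_{\rd,+}\{m_\rd(0+)-\alpha\}-\varrho\,\lambda_{\rd,-}\,m_\rd(0-)+O(\delta).
\]
Finally, $\varrho\lambda_{\rd,-}=\lambda_{\rd,+}$, $m_\rd(0+)=\mu_{\rd,(1,1)}(0+)$ and $\alpha+m_\rd(0-)=\mu_{\rd,(0,1)}(0+)$. This proves (b).

\emph{Part (c).} Let $\psi=|\varphi_+|+|\varphi_-|$, so that $\|P_t\psi^2\|\le C$ by \eqref{eq:P1}. For $t$ in the block $\{i+1,\dots,i+B\}$, Lemma~\ref{lem:contract} applied to $\widetilde Q$ gives
\[
\E\bigl[|\kappa_t|^2\psi(R_t)^2\mid R_0,\dots,R_i\bigr]\le C(1-\gamma\ell/8)^{t-i-1}.
\]
Let $X_j=\sum_{t\in\mathcal B_j}|\kappa_t|\psi(R_t)$ for $j=1,2$. By Minkowski's inequality, $X_j$ has second moment at most $C$ given the running variables before its block. Likewise, $\psi(R_\rd)$ has second moment at most $C$ given $R_1,\dots,R_T$. Since $|Z|\le L(1+X_1)(1+X_2)\psi(R_\rd)$, iterated expectations give (c).
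\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Take $h_0$ and $\gamma$ from Lemma~\ref{lem:moments} with $\varepsilon=1/2$. For fixed $T$, $\E[Z(k_h)\mid U=u]$ is a finite sum of finite products of operators applied to the function $1$. By \eqref{eq:P3}, these operators converge in norm as $h\downarrow0$, uniformly in $u$. Hence $\Theta_T$ exists. Average Lemma~\ref{lem:moments}(b) over $U$, use Lemma~\ref{lem:decomp}, and let $J\to\infty$. Since $f_{\rd,+}\ge\ell$, the upper bound follows.

For the lower bound, use the two models in the proof of Theorem~\ref{thm:exact}, with $M=\Delta=1$ and with $3\ell$ as the upper bound on $\lambda_t$, so that $\rho=1/2$. Take $b$ smooth, with bounded derivatives on $(-1,1)$. Both models lie in $\mathcal P_T$ once $L$ exceeds a constant that depends only on $(s,\ell)$. They have the same observed distribution, and their ATTs are $\pm2^{-T}$.
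\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Choose $\varepsilon\in(0,1)$ with $(s-\varepsilon)/(2s+1)\ge\beta$. The bounds of Lemma~\ref{lem:moments} are uniform in $u$, so we may average them over $U$. Cauchy's estimate on $|z|=x$ and Parseval's identity on $|z|=y$ give
\[
|\E Z_j|\le Cx^{-j},\qquad \E Z_j^2\le Cy^{-2j}.
\]
Let $\bar Z=Z_0+\dots+Z_J$. As $\sum_{j\ge0}Z_j=Z(\varphi^1)$, Lemmas~\ref{lem:moments}(b) and~\ref{lem:decomp} and Minkowski's inequality give
\[
|\E\bar Z-f_{\rd,+}\att|\le C\bigl(2^{-J(s-\varepsilon)}+e^{-cT}\bigr),\qquad
(\E\bar Z^2)^{1/2}\le C\,2^{J(1/2+\varepsilon)}.
\]
Since $n^{1/(2s+1)}\le2^J\le2n^{1/(2s+1)}$, the average $\E_n\bar Z$ estimates $f_{\rd,+}\att$ with root mean squared error at most $C(n^{-\beta}+e^{-cT})$.

The average $\E_n[k_{h_J,+}(R_\rd)]$ has bias $O(h_J^s)$ by \eqref{eq:P3}, and variance $O(1/(nh_J))$. Truncation at $\ell\le f_{\rd,+}$ cannot increase its error, so $\widehat f_+$ has root mean squared error $O(n^{-s/(2s+1)})$. The upper bound follows from $|\att|\le2L$ and
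\[
|\widehat\att-\att|\le\ell^{-1}\bigl(|\E_n\bar Z-f_{\rd,+}\att|+|\att|\,|\widehat f_+-f_{\rd,+}|\bigr).
\]

For the lower bound, the two models in the previous proof force a worst-case error of at least $2^{-T}$, for every $n$. The other term is the usual pointwise bound \citep{stone}. Take a single type, independent running variables with the same smooth density $b$, and $h=n^{-1/(2s+1)}$. Let all potential outcomes be zero except $Y_\rd(1,1)\in\{-1,1\}$. Its mean given $\mathbf R$ is $h^s\chi(R_\rd/h)/2$ in one model and the negative of this in the other. Both models lie in $\mathcal P_T$ for large $L$, and their ATTs differ by $h^s$. The Kullback--Leibler divergence between the two samples is at most $Cnh^{2s+1}=C$. When this divergence is at most $C$, every test has error probability at least $e^{-C}/4$ under one of the two distributions \citep[Theorem~2.2]{tsybakov}. So the worst-case root mean squared error is at least a constant times $h^s$. The larger of the two lower bounds is at least half their sum.
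\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
The bias and variance bounds used for $\widehat f_+$ apply to all four averages in $\widetilde D$, so $\widetilde D-D_\rd=O_p(n^{-s/(2s+1)})$. By Theorem~\ref{thm:est}, $\widehat\att-\att=O_p(n^{-\beta})$. Hence $\widehat D-\widehat\alpha-\att=\widehat D-D_\rd+O_p(n^{-\beta})$, and Slutsky's theorem gives the result.
\end{proof}

\end{document}
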